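\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pa}{\boldsymbol{\theta}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\xh}{\hat{x}}

\title[Analytic Residual Networks are Generically Identifiable]{Analytic Residual Networks \\ are Generically Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.} We determine the generic fibers of constant-width residual networks for every nonaffine real-analytic activation. At every depth and every width at least two, with or without biases, the generic fiber is one orbit of an explicit group built from affine symmetries of the activation. It is a singleton for GELU, SiLU, softplus and many other activations. With biases, the same description holds at width one unless the activation is quadratic, and we compute the fibers in that exceptional case. For polynomial activations of degree at least two, we obtain a complete classification at all widths, with and without biases. This removes the conditions on the activation in the identifiability theorems of Dahlgren, Marchetti and Kohn.

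\section{Introduction}

A residual network (ResNet) is a composition of blocks, each of which adds a learned correction to its input \cite{he}. The skip connections that carry the input forward give every neuron its own coordinate in the output. They should therefore destroy the neuron permutations of plain networks, and this loss of symmetry has been proposed as one reason why ResNets train well \cite{orhan}. To make the idea precise, one has to find all parameters that represent a given function.

Dahlgren, Marchetti and Kohn \cite{dmk} did this for the blocks $x\mapsto x+\sigma(Wx+b)$ and certain polynomials $\sigma$. Their main theorem says that a generic parameter is determined by its function when $\sigma$ has degree at least five and generic coefficients. The proof removes the last layer by comparing degrees. It leaves out many polynomials, including almost all cubics and quartics, and it has no counterpart for the smooth activations used in practice.

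We solve the problem for an arbitrary nonaffine analytic activation (Section~\ref{sec:id}). Apart from two cases of width one, the generic fiber is generated by the affine substitutions that change $\sigma$ only by an additive constant. For most activations there are none. For some, such as $z+\sin^2z$, they produce symmetries that couple different layers. The first case of width one, a quadratic activation with biases, is a true exception, and we describe it fully. The second, a nonpolynomial activation without biases, we leave open.

Our proof starts from the first layer, and uses neither growth nor complex singularities of $\sigma$. We show that the variations of the first layer can be recognized among all variations of the network function (Section~\ref{sec:rigidity}). It follows that every local symmetry of the parametrization acts affinely on the first layer, and a functional equation then determines that action.

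\section{Preliminaries}
\label{sec:prelim}

We work over $\K=\R$ or $\K=\C$, and largely follow the notation of \cite{dmk}. The depth $L$ and the width $d$ are arbitrary positive integers. The activation $\sigma:\K\to\K$ is analytic on all of $\K$ and is not affine. We call it \textit{quadratic} if it is a polynomial of degree two. Functions of one variable act on vectors coordinate by coordinate, and $*$ is the coordinatewise product.

\begin{definition}
A \textit{parameter} is a tuple $\pa=(W_l,b_l)_{l=1}^L$ with $W_l\in\K^{d\times d}$ and $b_l\in\K^d$. Its \textit{blocks} and \textit{layer outputs} are
\[
F_l(y):=y+\sigma(W_ly+b_l),\qquad f_0(x):=x,\qquad f_l:=F_l\circ f_{l-1},
\]
and its \textit{ResNet} is $f_{\pa}:=f_L$. The space $\Theta$ consists of all parameters in the \textit{biased} setting, and of those with $b_1=\dots=b_L=0$ in the \textit{unbiased} setting.
\end{definition}

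Let $\cO$ be the integral domain of analytic functions $\K^d\to\K$, and let $\cQ$ be its field of fractions. The \textit{parametrization} is $\psi:\Theta\to\cO^d$, $\pa\mapsto f_{\pa}$, and the \textit{fiber over} $\pa$ is $\psi^{-1}(\psi(\pa))$. We write $J_\psi(\pa)v\in\cO^d$ for the derivative of $f_{\pa}$ along a parameter tangent $v$, and $Df$ for the Jacobian matrix of a map $f$.

A property is \textit{generic} if it holds outside a Lebesgue null set. For polynomial activations we will recover Zariski-open sets. A nonzero analytic function on a connected open set is generically nonzero, which has the following consequence.

\begin{lemma}\label{lem:generic}
Let $g_1,\dots,g_n$ be analytic on $\K^k\times\K^d$. If the functions $g_a(\lambda,\cdot)$ are linearly independent for one $\lambda\in\K^k$, then they are linearly independent for generic $\lambda$.
\end{lemma}

\begin{proof}
There are points $z^{(1)},\dots,z^{(n)}$ such that $\det\big(g_a(\lambda,z^{(b)})\big)_{a,b}$ is nonzero at the given $\lambda$. This determinant is analytic in $\lambda$.
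\end{proof}

A map $F\in\cO^d$ is \textit{dominant} if $\det DF\not\equiv0$. Its image then has interior points, so $u\mapsto u(F):=u\circ F$ is injective on $\cO$ and extends to $\cQ$. The factors of a dominant composition are dominant. A generic ResNet is dominant, because zero weights give a translation.

We will often split off the first layer. Put $S:=\{0,\dots,d\}$ in the biased setting and $S:=\{1,\dots,d\}$ in the unbiased setting. Let $x_0:=1$ and $\xh:=(x_j)_{j\in S}$. Let $X\in\K^{d\times S}$ be the matrix with $X\xh=W_1x+b_1$, and let $\eta$ collect the other layers. Then
\begin{equation}\label{eq:split}
\pa=(X,\eta),\qquad f_{\pa}=G\circ F,\qquad F(x)=x+\sigma(X\xh),\qquad G=f_\eta,
\end{equation}
where $G$ is the identity if $L=1$. To prove that a property of $\pa$ is generic, it suffices to fix a generic $\eta$ and prove it for generic $X$. This is Fubini's theorem. It applies because the exceptional sets in question are projections of Borel sets, hence Lebesgue measurable.

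\section{Identifiability}
\label{sec:id}

We begin with the case in which no symmetry survives.

\begin{theorem}\label{thm:singleton}
Let $\K=\R$. Suppose that $\sigma'$ is not periodic and that the graph of $\sigma$ has no vertical axis of symmetry. Then a generic parameter is the only point of its fiber. This holds for all $d\geq1$ with biases, and for all $d\geq2$ without biases.
\end{theorem}

The theorem covers GELU, SiLU, Mish, softplus, the logistic function, $\tanh$, $\arctan$, $\operatorname{erf}$ and $\exp$. Each of these has different limits at $+\infty$ and $-\infty$, and a nonconstant derivative that tends to zero at $-\infty$.

For a general activation, let
\[
\Gamma:=\{\gamma(z)=\alpha z+\beta \;:\; \alpha\in\K\setminus\{0\},\ \beta\in\K,\ \sigma\circ\gamma-\sigma\text{ is constant}\},
\]
where we require $\beta=0$ in the unbiased setting. This is a group under composition, and the constant $\varepsilon(\gamma):=\sigma\circ\gamma-\sigma$ defines a homomorphism $\varepsilon:\Gamma\to(\K,+)$. If $\gamma$ has a fixed point, then $\varepsilon(\gamma)=0$. In particular, $\varepsilon=0$ in the unbiased setting.

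An element $\gamma_l\in\Gamma^d$ acts coordinatewise on $\K^d$, with a diagonal linear part $\Omega_l$, and we have $\varepsilon(\gamma_l)\in\K^d$. For $g=(\gamma_1,\dots,\gamma_L)\in(\Gamma^d)^L$, put $s_l:=\varepsilon(\gamma_1)+\dots+\varepsilon(\gamma_l)$, $s_0:=0$, and
\begin{equation}\label{eq:action}
g\cdot\pa:=\big(\Omega_lW_l,\ \gamma_l(b_l-W_ls_{l-1})\big)_{l=1}^L .
\end{equation}
This is a group action on $\Theta$. By induction on $l$, the parameter $g\cdot\pa$ has preactivations $\gamma_l(W_lf_{l-1}+b_l)$ and layer outputs $f_l+s_l$. Hence the subgroup
\[
\cG:=\{g\in(\Gamma^d)^L:s_L=0\}
\]
preserves every fiber. Our main results say that it is transitive on the generic fiber.

\begin{theorem}\label{thm:biased}
Suppose that $d\geq2$ or that $\sigma$ is not quadratic. Then, for a generic biased parameter $\pa$, we have $\psi^{-1}(\psi(\pa))=\cG\cdot\pa$.
\end{theorem}

The hypothesis is necessary at every depth $L\geq2$; see Proposition~\ref{prop:quadratic}.

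\begin{theorem}\label{thm:unbiased}
Suppose that $d\geq2$ or that $\sigma$ is a polynomial. Then, for a generic unbiased parameter $\pa$, we have $\psi^{-1}(\psi(\pa))=\cG\cdot\pa$.
\end{theorem}

Only $\pa$ is assumed to be generic. The competing parameter ranges over all of $\Theta$.

\begin{example}\label{ex:snake}
Take $\K=\R$ and the Snake activation $\sigma(z)=z+\sin^2z$ of \cite{snake}. The translation by $\pi$ lies in $\Gamma$ and has $\varepsilon=\pi$. For $L=2$ and $k\in\mathbb{Z}^d$, the biases
\[
\tilde b_1=b_1+\pi k,\qquad \tilde b_2=b_2-\pi W_2k-\pi k
\]
therefore give the same ResNet as $b_1,b_2$. For $k\neq0$ the hidden output changes, to $f_1+\pi k$.
\end{example}

We now specialize to a polynomial $\sigma(z)=\sum_{k=0}^ra_kz^k$ of degree $r\geq2$. As in \cite{dmk}, let $\tau:=a_{r-1}/(ra_r)$ and $\sigma_\tau(z):=\sigma(z-\tau)$, so that $\sigma_\tau$ has no term of degree $r-1$. For a nonconstant polynomial $p=\sum_kc_kz^k$, put
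\[
\delta_1(p):=\gcd\{k\geq1:c_k\neq0\}.
\]
Let $\mu_d(q)$ be the group of diagonal matrices $\Omega\in\K^{d\times d}$ with $\Omega^q=I$, and let $\mathbf 1$ be the all-ones vector.

\begin{corollary}\label{cor:polynomial}
Let $\sigma$ be any polynomial of degree $r\geq2$. For $\pa$ in a nonempty Zariski-open subset of $\Theta$, the fiber is as follows.
\begin{enumerate}
\item In the biased setting with $(r,d)\neq(2,1)$, it is
\[
\big\{\big(\Omega_lW_l,\ \Omega_l(b_l+\tau\mathbf 1)-\tau\mathbf 1\big)_{l=1}^L:\Omega_l\in\mu_d(\delta_1(\sigma_\tau))\big\}.
\]
\item In the unbiased setting, it is $\big\{(\Omega_lW_l)_{l=1}^L:\Omega_l\in\mu_d(\delta_1(\sigma))\big\}$.
\end{enumerate}
For generic coefficients, the fiber is thus a singleton as soon as $r\geq3$ with biases, and $r\geq2$ without biases.
\end{corollary}

\begin{proof}
If $\sigma_\tau(\alpha z+\beta)-\sigma_\tau(z)$ is constant and $\alpha\neq0$, the coefficient of $z^{r-1}$ gives $\beta=0$. So in the biased setting, $\Gamma$ consists of the maps $z\mapsto\alpha(z+\tau)-\tau$ with $\alpha^{\delta_1(\sigma_\tau)}=1$. In the unbiased setting it consists of the maps $z\mapsto\alpha z$ with $\alpha^{\delta_1(\sigma)}=1$. In both cases $\varepsilon=0$, and the displayed sets are the orbits of the finite group $\cG$.

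By Theorems~\ref{thm:biased} and~\ref{thm:unbiased}, the parameters whose fiber exceeds their orbit form a null set. By quantifier elimination, this set is semialgebraic for $\K=\R$ and constructible for $\K=\C$. It therefore lies in a proper algebraic subset. Finally, the linear coefficient of $\sigma$ is generically nonzero, and so is that of $\sigma_\tau$ when $r\geq3$.
\end{proof}

Applying the corollary with $\K=\C$ to a real polynomial also gives the complex fiber over a generic real parameter. The bound $r\geq3$ is sharp, since every quadratic has $\delta_1(\sigma_\tau)=2$.

\subsection{Comparison with earlier work}
The closest results are those of \cite{dmk}. With biases, they treat polynomials of degree $r\geq3$ for which either $\sigma_\tau$ has no linear term, or the exponents $k\geq2$ occurring in $\sigma_\tau$ have greatest common divisor one. This condition fails for generic cubics and quartics. Without biases, they also treat polynomials with $\sigma(0)=\sigma'(0)=0$. Corollary~\ref{cor:polynomial} contains their three main theorems \cite[Thms.~3.1--3.3]{dmk} and, together with Proposition~\ref{prop:quadratic}, settles every remaining nonaffine polynomial. Where their method applies, it gives an explicit open set of parameters on which the description holds. Ours does not.

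Plain polynomial networks have been studied for monomial activations \cite{finkel,usevich,mm}, and for generic activations whose degree is large compared with the width \cite{kmmm,ch}. Beyond polynomials, Fefferman \cite{fefferman} identified generic deep $\tanh$ networks from the singularities of their analytic continuation. Vla\v{c}i\'c and B\"olcskei \cite{vb} extended this to networks on arbitrary acyclic graphs with $\tanh$-type activations, and they introduced affine symmetries of the activation as the way to describe fibers. Since $f_{\pa}(x)-x$ can be unrolled into a network on an acyclic graph, their theory applies to ResNets, and we claim no novelty for the activations in their class. Grohs and Tr\"odler \cite{gt} recently determined where the parametrization of plain $\tanh$ networks has full rank.

Two ideas in our proofs have older sources. Identifiability criteria for tensors compare the tangent spaces given by two representations of a generic point \cite{co,cm}, and Massarenti and Mella \cite{mm} pass from dimension statements to global identifiability for polynomial networks. Also, Lemma~\ref{lem:diagonal} restricts a relation to the affine subspaces through one point and uses that Taylor coefficients are polynomial in the slope. This step was suggested by Timorin's work on maps that send lines into hyperplanes \cite{timorin}. No result of these papers is needed below.

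\subsection{Proof of the main theorems}
\label{sec:proof-main}

Assume for the moment that $|S|\geq2$, and let $(e_j)_{j\in S}$ be the standard basis of $\K^S$. Moving column $j$ of $X$ in the direction $c\in\K^d$ gives
\[
J_\psi(\pa)(ce_j^\top,0)=x_j\,DG(F)\big(\sigma'(X\xh)*c\big).
\]
The index $j$ enters only through the factor $x_j$. We use this property to recognize the first layer.

\begin{definition}\label{def:rigid}
A family of parameter tangents $(v_j)_{j\in S}$ is \textit{aligned} at $\pa$ if
\[
x_k\,J_\psi(\pa)v_j=x_j\,J_\psi(\pa)v_k\qquad\text{for all }j,k\in S .
\]
The parameter $\pa$ is \textit{rigid} if $f_{\pa}$ is dominant and every aligned family at $\pa$ has the form $v_j=(ce_j^\top,0)$ for a single $c\in\K^d$.
\end{definition}

At a rigid parameter, $J_\psi(\pa)$ is injective. Indeed, a kernel vector completed by zeros is an aligned family, and this family has $c=0$.

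\begin{theorem}\label{thm:rigid}
Suppose that $d\geq2$, or that the setting is biased and $\sigma$ is not quadratic. Then a generic parameter is rigid.
\end{theorem}

We prove this theorem in Section~\ref{sec:rigidity}. It leads to the following statement about the first layer.

\begin{proposition}\label{prop:first}
Assume the hypotheses of Theorem~\ref{thm:biased} or of Theorem~\ref{thm:unbiased}, according to the setting. For generic $\pa=(X,\eta)$ and every $(\tilde X,\tilde\eta)$ in its fiber, there is $\gamma\in\Gamma^d$ with $\tilde X\xh=\gamma(X\xh)$.
\end{proposition}

We first deduce the main theorems from the proposition.

\begin{proof}[Proof of Theorems~\ref{thm:biased} and~\ref{thm:unbiased}]
We use induction on $L$. Let $\pa=(X,\eta)$ be generic, let $\tilde{\pa}$ lie in its fiber, and take $\gamma$ from Proposition~\ref{prop:first}. If $L=1$, then $\tilde{\pa}=\gamma\cdot\pa$ and $f_{\tilde{\pa}}=f_{\pa}+\varepsilon(\gamma)$. Thus $\varepsilon(\gamma)=0$ and $\gamma\in\cG$.

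If $L\geq2$, replace $\tilde{\pa}$ by its image under $(\gamma^{-1},\mathrm{id},\dots,\mathrm{id},\gamma)\in\cG$. Then $\tilde{\pa}=(X,\tilde\eta)$ and $f_{\tilde\eta}\circ F=f_\eta\circ F$. Since $F$ is dominant, $f_{\tilde\eta}=f_\eta$. By induction, $\tilde\eta=g'\cdot\eta$ for an element $g'$ of the group $\cG$ of depth $L-1$. Hence $\tilde{\pa}=(\mathrm{id},g')\cdot\pa\in\cG\cdot\pa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:singleton}]
A quadratic has an axis of symmetry, so $\sigma$ is not quadratic. It remains to show that $\Gamma$ is trivial. Let $\gamma(z)=\alpha z+\beta$ lie in $\Gamma$. If $\alpha=1$, then $\sigma'(z+\beta)=\sigma'(z)$, so $\beta=0$. If $\alpha\neq1$, then $\gamma$ has a fixed point and $\sigma\circ\gamma=\sigma$. For $\alpha=-1$ this gives an axis of symmetry. For $|\alpha|\neq1$, the iterates of $\gamma$ or of $\gamma^{-1}$ converge to the fixed point, so $\sigma$ is constant. Both are excluded.
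\end{proof}

To pass from rigidity to Proposition~\ref{prop:first}, we let the competing parameter move with $\pa$.

\begin{lemma}\label{lem:section}
For generic $\pa$ and every $\tilde{\pa}$ in its fiber, there is an analytic map $\Phi$ from a neighborhood of $\pa$ to $\Theta$ with $\Phi(\pa)=\tilde{\pa}$ and $\psi\circ\Phi=\psi$.
\end{lemma}

\begin{proof}
The common zero set of a family of analytic functions on a second countable analytic manifold is a countable union of analytic submanifolds. To see this, use induction on the dimension and work in a connected chart. If all the functions vanish identically, there is nothing to prove. Otherwise choose $h\not\equiv0$ among them. Every zero of $h$ has finite order, so it lies in one of the countably many smooth hypersurfaces $\{\partial^\nu h=0,\ \nabla\partial^\nu h\neq0\}$. The induction hypothesis applies to these.

Write $\{(\pa,\tilde{\pa}):f_{\pa}=f_{\tilde{\pa}}\}$ as such a union. By Sard's theorem, a generic $\pa$ is a regular value of the first projection restricted to each of the submanifolds. Every pair $(\pa,\tilde{\pa})$ over such a $\pa$ then lies on an analytic local section of the projection, and this section is the graph of $\Phi$.
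\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first} for $|S|\geq2$]
Theorem~\ref{thm:rigid} applies. Let $\pa$ be rigid and satisfy Lemma~\ref{lem:section}, and take $\Phi$ with $\Phi(\pa)=(\tilde X,\tilde\eta)$. Since $J_\psi(\pa)=J_\psi(\Phi(\pa))\,D\Phi(\pa)$ is injective, $D\Phi(\pa)$ is invertible. Restrict $\Phi$ to a ball $B$ around $\pa$ on which it is a diffeomorphism onto an open set.

\textit{Step 1: $\Phi$ is affine on the first layer.} For a dense set of $\pa'\in B$, both $\pa'$ and $\Phi(\pa')$ are rigid. At such a point, $D\Phi(\pa')$ maps aligned families to aligned families, by the chain rule. It therefore sends $(ce_j^\top,0)$ to $(\tilde ce_j^\top,0)$, where $\tilde c$ is linear in $c$ and independent of $j$. In other words, there is a $d\times d$ matrix $C(\pa')$ with
\begin{equation}\label{eq:dphi}
D\Phi(\pa')(\dot X,0)=(C(\pa')\dot X,0)\qquad\text{for all }\dot X .
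\end{equation}
By continuity, \eqref{eq:dphi} holds on all of $B$, with $C$ analytic and invertible.

Keep $\eta$ fixed and let the first layer $X'$ vary. By \eqref{eq:dphi}, $\Phi(X',\eta)=(T(X'),\tilde\eta)$ with $\tilde\eta$ constant. The derivative of column $j$ of $T$ with respect to column $k$ of $X'$ is $C$ for $j=k$, and zero otherwise. Given $k$, choose $j\neq k$. Equality of the mixed derivatives of column $j$ of $T$ shows that $C$ does not depend on column $k$. So $C$ is constant in $X'$, and $T(X')=CX'+X^0$ for a constant matrix $X^0$.

\textit{Step 2: a functional equation.} The identity $f_{(X',\eta)}=f_{(CX'+X^0,\tilde\eta)}$ is analytic in $X'$, so it holds for all $X'$. When $\xh\neq0$, the vector $X'\xh$ takes every value $z\in\K^d$. With $\tilde G:=f_{\tilde\eta}$, we obtain
\begin{equation}\label{eq:functional}
G\big(x+\sigma(z)\big)=\tilde G\big(x+\sigma(\tilde z)\big),\qquad \tilde z:=Cz+X^0\xh,
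\end{equation}
for all $x,z\in\K^d$, which are now independent variables.

The vector field $\xi_i:=\partial/\partial z_i-\sigma'(z_i)\,\partial/\partial x_i$ annihilates $x+\sigma(z)$, and hence both sides of \eqref{eq:functional}. The map $\tilde G$ is dominant, being a factor of $f_{\pa}$, and $(x,z)\mapsto x+\sigma(\tilde z)$ is onto because $C$ is invertible. So $D\tilde G(x+\sigma(\tilde z))$ is invertible for generic $(x,z)$, and $\xi_i$ annihilates $x+\sigma(\tilde z)$. In coordinate $i$, this reads
\begin{equation}\label{eq:coordinate}
\sigma'(z_i)=\sigma'(\tilde z_i)\big(C_{ii}-X^0_{ii}\,\sigma'(z_i)\big).
\end{equation}
The last factor is not identically zero. Neither is $\sigma''(\tilde z_i)$, since $\tilde z_i$ is a nonconstant affine function. Differentiating \eqref{eq:coordinate} with respect to any $x_k$, or any $z_k$ with $k\neq i$, shows that $\tilde z_i$ does not depend on that variable. Thus $\tilde z_i=\alpha_iz_i+\beta_i$ with $\alpha_i=C_{ii}\neq0$, and $\beta_i=0$ in the unbiased setting. Now \eqref{eq:coordinate} becomes $\sigma'(z_i)=\alpha_i\sigma'(\alpha_iz_i+\beta_i)$, so this affine map lies in $\Gamma$. Setting $z=X\xh$ gives $\tilde z=\tilde X\xh$, and the claim follows.
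\end{proof}

\begin{remark}
Theorem~\ref{thm:biased} is false for activations that are merely smooth. Let $d=1$ and $L=2$, and let $\sigma\neq0$ be smooth, supported in $[-1,1]$, and bounded by $1$ in absolute value. If the two intervals $\{y:|w_ly+b_l|\leq1\}$ are at distance greater than $1$, then $F_1$ and $F_2$ commute, and exchanging them preserves the ResNet. This happens on an open set of parameters. The exchange does not come from $\cG$, because $\varepsilon=0$ and so $\cG$ fixes each block as a function.
\end{remark}

\subsection{Fibers of scalar polynomial networks}
\label{sec:scalar}

In this subsection $d=1$, the activation is a polynomial of degree $r\geq2$, and the weights $w_l:=W_l$ are nonzero. We finish the proof of Proposition~\ref{prop:first} and then treat the exceptional case. Both arguments rest on a classical uniqueness property of polynomial decompositions \cite{engstrom}, whose short proof we include.

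\begin{lemma}\label{lem:decomposition}
If $\tilde{\pa}$ lies in the fiber over $\pa$, then $\tilde f_l=\alpha_lf_l+t_l$ for scalars $\alpha_l\neq0$ and $t_l$, where $(\alpha_0,t_0)=(\alpha_L,t_L)=(1,0)$. Consequently, for $1\leq l\leq L$,
\begin{equation}\label{eq:scalar}
\sigma\big(\tilde w_l(\alpha_{l-1}y+t_{l-1})+\tilde b_l\big)=\alpha_lF_l(y)+t_l-(\alpha_{l-1}y+t_{l-1}).
\end{equation}
\end{lemma}

\begin{proof}
The output has degree $r^L$, so every $\tilde w_l$ is nonzero. Shift and rescale $f_l$ and $\tilde f_l$ to monic polynomials $h$ and $\tilde h$ without constant term. Then $P(h)=\tilde P(\tilde h)$ for polynomials $P,\tilde P$ of degree $n=r^{L-l}$ with equal leading coefficients. It follows that $\deg(h^n-\tilde h^n)\leq(n-1)r^l$. If $h\neq\tilde h$, however, this degree equals $(n-1)r^l+\deg(h-\tilde h)$, which is larger. So $h=\tilde h$. Substituting into $\tilde f_l=\tilde F_l\circ\tilde f_{l-1}$ gives \eqref{eq:scalar}.
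\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first} for $|S|=1$]
Here the network is unbiased. We claim that $(\alpha_l,t_l)$ lies in a finite set that depends only on $w_{l+1},\dots,w_L$. This is clear for $l=L$. To pass from $l$ to $l-1$, write the argument of $\sigma$ in \eqref{eq:scalar} as $\rho w_l(y-y_0)$, where $y_0:=-t_{l-1}/\alpha_{l-1}$. The leading coefficient and the value at $y_0$ give
\[
\rho^r=\alpha_l,\qquad \sigma(0)=\alpha_lF_l(y_0)+t_l .
\]
These equations leave finitely many pairs $(\rho,y_0)$, and each pair determines $(\alpha_{l-1},t_{l-1})$ through \eqref{eq:scalar}. This proves the claim.

For $l=1$ we have $y_0=0$, and the pair $(\alpha_1,\rho)$ lies in a finite set independent of $w_1$. The constant and linear coefficients of \eqref{eq:scalar} give
\[
t_1=(1-\alpha_1)a_0,\qquad \alpha_1-1=a_1w_1(\rho-\alpha_1).
\]
If $\alpha_1\neq1$, the second equation holds for at most one $w_1$. So for all but finitely many $w_1$ we have $(\alpha_1,t_1)=(1,0)$. Then \eqref{eq:scalar} says that $\sigma(\rho z)=\sigma(z)$, and $\tilde w_1=\rho w_1$.
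\end{proof}

Now let $\sigma(z)=a_2(z+\tau)^2+c_0$ be quadratic, and allow biases. Then $|\cG|=2^L$, and
\[
F_l(y)=y+c_0+A_l(y-p_l)^2,\qquad A_l:=a_2w_l^2,\quad p_l:=-(b_l+\tau)/w_l .
\]

\begin{proposition}\label{prop:quadratic}
In this situation, the $\cG$-orbits in the fiber over $\pa$ correspond bijectively to the tuples $(\alpha_1,\dots,\alpha_{L-1})$ of nonzero squares in $\K$ that satisfy
\begin{equation}\label{eq:quadratic}
\sum_{l=1}^L\left((\alpha_l-\alpha_{l-1})p_l+(\alpha_l-1)c_0-\frac{(\alpha_l-\alpha_{l-1})^2}{4\alpha_lA_l}\right)=0,
\end{equation}
where $\alpha_0=\alpha_L=1$. For $L=2$, the generic fiber consists of two orbits over $\R$ and three orbits over $\C$. For $L\geq3$, it has dimension $L-2$.
\end{proposition}

\begin{proof}
After subtracting $c_0$, the right side of \eqref{eq:scalar} is
\[
\alpha_lA_l(y-p_l)^2+(\alpha_l-\alpha_{l-1})y+(\alpha_l-1)c_0+t_l-t_{l-1}.
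\]
This is $a_2$ times the square of an affine function exactly when $\alpha_l$ is a square and the discriminant vanishes. The latter means that $t_{l-1}-t_l$ equals summand $l$ of \eqref{eq:quadratic}. These $L$ equations are compatible with $t_0=t_L=0$ exactly when \eqref{eq:quadratic} holds, and they then determine all $t_l$. Equation \eqref{eq:scalar} in turn determines each pair $(\tilde w_l,\tilde b_l+\tau)$ up to sign. Conversely, every parameter obtained in this way satisfies $\tilde f_l=\alpha_lf_l+t_l$ by induction on $l$, and so lies in the fiber. This proves the bijection.

For $L=2$, the solutions of \eqref{eq:quadratic} are $\alpha_1=1$ and the roots of
\[
p_1-p_2+c_0=\frac{1-\alpha_1^{-1}}{4A_1}+\frac{\alpha_1-1}{4A_2}.
\]
Generically there are two complex roots, both different from $1$. Over $\R$, the numbers $A_1$ and $A_2$ have the same sign. The right side is then a monotone bijection from $(0,\infty)$ to $\R$, so exactly one root is positive.

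For $L\geq3$, the derivative of the left side of \eqref{eq:quadratic} with respect to $\alpha_1$ at the solution $(1,\dots,1)$ is $p_1-p_2+c_0$, which is generically nonzero. The solution set is then contained in a hypersurface, and is a manifold of dimension $L-2$ near this point.
\end{proof}

\section{Rigidity}
\label{sec:rigidity}

This section proves Theorem~\ref{thm:rigid}. The later layers will contribute a fixed finite-dimensional space of functions, and we need to know which relations these functions can satisfy after composition with a generic first block. The next two propositions answer this for an arbitrary space. We write $W:=W_1$, $z:=X\xh$ and $F(x)=x+\sigma(z)$. We always take $W$ invertible and $F$ dominant, so $z$ is an affine coordinate system on the input space.

\begin{proposition}\label{prop:relation-biased}
Let $E\subset\cQ$ be a finite-dimensional $\K$-subspace. A generic biased block has the following property. If $u_0,\dots,u_d\in E$ satisfy
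\[
\sum_{j=0}^dx_j\,u_j(F)=P_0+\sigma'(z_i)P_1
\]
for some index $i$ and polynomials $P_0,P_1$, then every $u_j$ is a polynomial.
\end{proposition}

\begin{proposition}\label{prop:relation-unbiased}
Let $E\subset\cQ$ be a finite-dimensional $\K$-subspace. A generic unbiased block has the following property. If $u_1,\dots,u_d\in E$ satisfy
\[
\sum_{j=1}^dx_j\,u_j(F)=\sigma'(z_i)Q
\]
for some index $i$ and a quadratic form $Q$, then every $u_j$ is zero.
\end{proposition}

In Proposition~\ref{prop:relation-biased} the $u_j$ need not vanish. For instance, $\sigma=\exp$ gives $F(x)-x=\sigma'(z)$. We prove both propositions in Section~\ref{sec:relations}, after showing how they are used.

\subsection{Proof of the rigidity theorem}

We use the splitting \eqref{eq:split}, with $G$ dominant. To a tangent $\dot\eta$, along which $G$ has derivative $\dot G$, we attach the vector field
\[
U:=(DG)^{-1}\dot G\in\cQ^d .
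\]
Let $E$ be the span of the coordinates of all these fields. It is finite-dimensional and depends only on $\eta$, and it is zero if $L=1$. By the chain rule,
\begin{equation}\label{eq:chain}
J_\psi(\pa)(\dot X,\dot\eta)=DG(F)\,h,\qquad h:=U(F)+\sigma'(z)*\dot X\xh .
\end{equation}

In view of Proposition~\ref{prop:relation-biased}, the biased case requires us to find the polynomial fields among those attached to a network. Nonzero ones occur only for quadratic activations, and the following observation will rule them out where needed.

\begin{lemma}\label{lem:hyperplane}
Let $\sigma$ be quadratic, let $d,L\geq2$, and suppose that $W_2$ has no zero entry. Let $U(y)=c*\sigma'(W_2y+b_2)$ with $c\in\K^d$. Suppose that, for each $i$, the restriction of $U(F)_i$ to the hyperplane $H_i:=\{\sigma'(z_i)=0\}$ has degree at most one. Then $c=0$.
\end{lemma}

\begin{proof}
The $z_k$ with $k\neq i$ are affine coordinates on $H_i$. In these coordinates, the restriction has quadratic part $2a_2^2c_i\sum_{k\neq i}(W_2)_{ik}z_k^2$.
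\end{proof}

\begin{lemma}\label{lem:fields}
Suppose that $d\geq2$ or that $\sigma$ is not quadratic. A generic biased parameter $\pa$ has the following property. If $v$ is a tangent for which $V:=(Df_{\pa})^{-1}J_\psi(\pa)v$ is polynomial, then
\[
V=c*\sigma'(W_1x+b_1)
\]
for some $c\in\K^d$. Moreover, $c=0$ unless $\sigma$ is quadratic, and $c=0$ implies $v=0$.
\end{lemma}

\begin{proof}
We use induction on $L$, and write $v=(\dot X,\dot\eta)$. Since $DF\,V=V+\sigma'(z)*WV$, equation \eqref{eq:chain} gives
\begin{equation}\label{eq:field}
U(F)=V-\sigma'(z)*B,\qquad B:=\dot X\xh-WV .
\end{equation}

We first show that $\dot\eta=0$ when $L\geq2$. Proposition~\ref{prop:relation-biased}, applied to each coordinate of \eqref{eq:field}, shows that $U$ is polynomial. By induction, $U(y)=c'*\sigma'(W_2y+b_2)$, and it suffices to prove $c'=0$. This is automatic unless $\sigma$ is quadratic. In the quadratic case, $U(F)$ has degree at most two. If $\deg V\geq2$, then $\deg B=\deg V$, because $W$ is invertible. The right side of \eqref{eq:field} would then have degree $\deg V+1\geq3$. Hence $\deg V\leq1$. As $U(F)_i=V_i$ on $H_i$, Lemma~\ref{lem:hyperplane} gives $c'=0$.

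For every $L\geq1$, we are left with $V=\sigma'(z)*B$. If $B=0$, then $V=0$ and $\dot X=0$, and the lemma holds with $c=0$. Suppose that $B\neq0$. Choose $i$ with $B_i\neq0$ and fix generic values of the $z_k$ with $k\neq i$. This shows that $\sigma'$ is a rational function. Write $\sigma'=p/q$ with coprime polynomials $p,q$ over $\K$. Let $\kappa:=\max(\deg p,\deg q)\geq1$, and let $p_\kappa,q_\kappa$ be their coefficients in degree $\kappa$. By coprimality, $V=p(z)*P$ and $B=q(z)*P$ for a nonzero polynomial vector $P$. Therefore
\[
\dot X\xh=q(z)*P+W\big(p(z)*P\big).
\]
Let $P^{\mathrm{top}}$ be the homogeneous component of $P$ of highest degree in $z$. The component of the right side in degree $\kappa+\deg P$ is $(q_\kappa I+p_\kappa W)(z^\kappa*P^{\mathrm{top}})$. It is nonzero, since $q_\kappa I+p_\kappa W$ is invertible for generic $W$. The left side is affine, so $\kappa=1$ and $P$ is constant. Because $\sigma'$ is analytic on $\K$, the polynomial $q$ has no root in $\K$, so it is constant too. Thus $\sigma$ is quadratic, and the lemma holds with the nonzero constant vector $c=B$.
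\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $v_j=(\dot X_j,\dot\eta_j)$, $j\in S$, be an aligned family. Define $U_j$ and $h_j$ from $v_j$ as in \eqref{eq:chain}. Alignment means that $x_kh_j=x_jh_k$, that is,
\begin{equation}\label{eq:aligned}
x_kU_j(F)-x_jU_k(F)=\sigma'(z)*\big(x_j\dot X_k\xh-x_k\dot X_j\xh\big).
\end{equation}
We claim that every $\dot\eta_j$ is zero.

In the unbiased setting, apply Proposition~\ref{prop:relation-unbiased} to each coordinate of \eqref{eq:aligned}, with $k\neq j$. It gives $U_j=0$. If $L\geq2$, then $\eta$ is rigid by induction on $L$. Its differential is injective, and so $\dot\eta_j=0$.

In the biased setting, Proposition~\ref{prop:relation-biased} shows in the same way that every $U_j$ is polynomial. For $L\geq2$, apply Lemma~\ref{lem:fields} to $\eta$. It proves the claim unless $\sigma$ is quadratic. In that case $d\geq2$ and $U_j(y)=c^{(j)}*\sigma'(W_2y+b_2)$, so every $h_j$ is polynomial of degree at most two. From $h_1=x_1h_0$ we get $\deg h_0\leq1$. On $H_i$, the $i$th coordinates of $h_j$ and $U_j(F)$ agree, so Lemma~\ref{lem:hyperplane} gives $c^{(0)}=0$. The $i$th coordinate of $h_0$, and hence of $h_j=x_jh_0$, therefore vanishes on $H_i$. A second application of Lemma~\ref{lem:hyperplane} gives $c^{(j)}=0$ for all $j$. Thus $\dot\eta_j=0$ by Lemma~\ref{lem:fields}, and the claim is proved.

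Now \eqref{eq:aligned} reduces to $x_k\dot X_j\xh=x_j\dot X_k\xh$. This identity is homogeneous in $\xh$, so we may treat $x_0$ as a variable. Taking $k\neq j$ shows that $x_j$ divides each coordinate of $\dot X_j\xh$. Hence $\dot X_j=c_je_j^\top$ for some $c_j\in\K^d$, and the same identity shows that all $c_j$ are equal.
\end{proof}

\subsection{Relations over a generic block}
\label{sec:relations}

In the coordinates $z$, the first block is
\[
\varphi(z)=\varphi_{M,t}(z):=\sigma(z)+Mz+t,\qquad M:=W^{-1},\quad t:=-W^{-1}b_1 .
\]
This change of parameters preserves null sets, and $\varphi_{M,t}$ is defined for all $M$ and $t$. With $z_0:=1$, we have $\sum_{j\in S}x_ju_j=\sum_{j\in S}z_ju_j^*$, where $(u_j^*)$ arises from $(u_j)$ by an invertible constant matrix. We may therefore replace $x_j$ by $z_j$ in both propositions.

By Lemma~\ref{lem:generic}, linear independence can be tested at a single block. We will use diagonal matrices $M$, for which the problem reduces to the following fact about one variable.

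\begin{lemma}\label{lem:curve}
There is a finite set $Y\subset\C$ with the following property. For $y\in\C\setminus Y$, put $\mu(z):=(y-\sigma(z))/z$ on $\K\setminus\{0\}$. Then the functions $\mu^k$ and $z\mu^k$, $k\geq0$, are linearly independent over $\C$.
\end{lemma}

\begin{proof}
The polynomials $P\in\C[z,w]$ with $P(z,\sigma(z))\equiv0$ form a prime ideal $\mathfrak p$. It contains no nonzero element of $\C[z]$, so it is not maximal. Thus either $\mathfrak p=0$, and we put $Y:=\emptyset$, or $\mathfrak p$ is generated by an irreducible polynomial $P$. In the second case $n:=\deg P\geq2$, since $\sigma$ is not affine. Then $z$ does not divide $P$, and $Y:=\{y:P(0,y)=0\}$ is finite.

Suppose that $A(\mu)+zB(\mu)=0$ with $A,B\in\C[m]$. The substitution $w=y-mz$ identifies $\C[z^{\pm1},w]$ with $\C[z^{\pm1},m]$, and $A+zB$ lies in the ideal generated by $\mathfrak p$. If $\mathfrak p=0$, we are done. Otherwise $\hat P(z,m):=P(z,y-mz)$ divides $z^N(A+zB)$ in $\C[z,m]$ for some $N$. Since $\hat P(0,m)=P(0,y)\neq0$, it divides $A+zB$. The coefficient of $z^n$ in $\hat P$ is $P_n(1,-m)\neq0$, where $P_n$ is the leading form of $P$. As $n\geq2$, we conclude that $A=B=0$.
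\end{proof}

Let $E\subset\cQ$ and $R\subset\cO$ be finite-dimensional subspaces. Choose a basis $(g_a/\Delta)_a$ of $E$, with $g_a,\Delta\in\cO$ and $\Delta\neq0$, and a basis $(\rho_b)_b$ of $R$. Consider the functions
\begin{equation}\label{eq:list}
z_j\,g_a(\varphi_{M,t}(z))\quad(0\leq j\leq d),\qquad \Delta(\varphi_{M,t}(z))\,\rho_b(z).
\end{equation}
They are jointly analytic in $M$, $t$ and $z$.

\begin{lemma}\label{lem:diagonal}
The functions \eqref{eq:list} are linearly independent
\begin{enumerate}
\item for $t=0$ and generic $M$, if $R=0$;
\item for generic $(M,t)$, if $E$ contains no nonzero polynomial.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (1), put $t=0$. In case (2), the rational functions in $E$ have a common denominator $q\in\K[y_1,\dots,y_d]$. Choose $t$ so that none of the polynomials
\begin{equation}\label{eq:linear-factors}
y_k-t_k-\lambda,\qquad 1\leq k\leq d,\quad\lambda\in Y,
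\end{equation}
divides $q$ over $\C$. This excludes finitely many values of each $t_k$. By Lemma~\ref{lem:generic}, it suffices to find one $m\in\K^d$ such that the functions \eqref{eq:list} are independent for $M=\operatorname{diag}(m)$. Suppose that there is none.

The point $\varphi(0)$ does not depend on $m$. So the Taylor coefficients of the functions \eqref{eq:list} at $z=0$ are polynomials in $m$. Arrange them in a matrix with one column for each function. Its maximal minors vanish for every $m$, so it has a nonzero kernel vector with entries in $\K[m]$. The corresponding combination of the functions has zero Taylor series for every $m$, and hence vanishes identically. Thus there are finitely many $u_{j,\nu}\in E$ and $r_\nu\in R$, not all zero and indexed by exponents $\nu$, such that
\[
\sum_{j,\nu}m^\nu z_j\,(\Delta u_{j,\nu})(\varphi(z))=\Delta(\varphi(z))\sum_\nu m^\nu r_\nu(z)\qquad\text{for all }m,z\in\K^d .
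\]

Fix $z$ with nonzero coordinates. Then $m\mapsto y:=\varphi(z)$ is an affine bijection, with inverse $m_k(y,z)=(y_k-t_k-\sigma(z_k))/z_k$. We obtain the following identity in $\cQ$, in the variable $y$:
\begin{equation}\label{eq:system}
\sum_{j,\nu}z_j\,m(y,z)^\nu\,u_{j,\nu}(y)=\sum_\nu m(y,z)^\nu\,r_\nu(z).
\end{equation}
For each such $z$, this is a linear equation for the $u_{j,\nu}$ whose coefficients and right side are polynomials in $y$.

Let $y^0\in\C^d$ be a point at which none of the polynomials \eqref{eq:linear-factors} vanishes. The functions $z\mapsto z_j\,m(y^0,z)^\nu$ are distinct products of functions from Lemma~\ref{lem:curve}, with one factor in each variable $z_k$. They are therefore linearly independent. So we can choose values of $z$ for which \eqref{eq:system} becomes a square system whose determinant $\Lambda\in\K[y]$ satisfies $\Lambda(y^0)\neq0$.

In case (1) the right sides vanish, and so all $u_{j,\nu}$ are zero. In case (2), Cramer's rule shows that $\Lambda u_{j,\nu}$ is a polynomial. Hence $u_{j,\nu}$ is rational, and its reduced denominator is nonzero at every such $y^0$. By the Nullstellensatz, this denominator is, up to a constant, a product of polynomials \eqref{eq:linear-factors}. It also divides $q$, so it is constant by the choice of $t$. Thus $u_{j,\nu}$ is a polynomial in $E$, and is again zero.

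In both cases, \eqref{eq:system} now gives $\sum_\nu m^\nu r_\nu(z)=0$ for all $m$ and all $z$ with nonzero coordinates. So all $r_\nu$ vanish as well, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relation-biased}]
Write $E=E_0\oplus E_1$, where $E_0$ consists of the polynomials in $E$. Let $R_N\subset\cO$ be the space of polynomials of degree at most $N$ in the $3d$ functions $z_k$, $\sigma(z_k)$ and $\sigma'(z_k)$. It does not depend on $(M,t)$. A generic $(M,t)$ satisfies Lemma~\ref{lem:diagonal}(2) for $E_1$ and all the countably many spaces $R_N$ at once.

Given a relation as in the proposition, move the $E_0$-components of the $u_j$ to the right side. That side then lies in some $R_N$. Multiplying by $\Delta(\varphi)$ gives a linear relation among the functions \eqref{eq:list} for $E_1$ and $R_N$. Hence the $E_1$-components of the $u_j$ vanish.
\end{proof}

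Without biases we cannot choose $t$. We use instead points at which the block is stationary in the radial direction.

\begin{proof}[Proof of Proposition~\ref{prop:relation-unbiased}]
Fix $i$ and write $\varphi=\varphi_{M,0}$. By Lemma~\ref{lem:generic}, it suffices to find one $M$ for which the functions
\[
z_j\,g_a(\varphi(z))\quad(1\leq j\leq d),\qquad \Delta(\varphi(z))\,\sigma'(z_i)\,z_jz_k\quad(1\leq j\leq k\leq d)
\]
are linearly independent.

Put $\chi(s):=s\,\sigma'(s)$ and $\omega(s):=\sigma(s)-\chi(s)$. Both are nonconstant, since $\chi(0)=0$, $\chi\not\equiv0$ and $\omega'(s)=-s\,\sigma''(s)$. Choose $c\in\K$ with $c\,\sigma''(c)\neq0$ and $\sigma'(c)\neq\sigma'(0)$, and consider the equation
\begin{equation}\label{eq:radial}
\chi(p)+Mp=0,\qquad p\in\K^d .
\end{equation}
For $M_0:=-\sigma'(c)I$, it is solved by the points $ce_j$, and by the points $c(e_j+e_k)$ with $j<k$. At each of them, the Jacobian $A$ with respect to $p$ is diagonal, and each diagonal entry is $c\,\sigma''(c)$ or $\sigma'(0)-\sigma'(c)$. So $A$ is invertible, and these points extend to analytic solutions $p(M)$ for $M$ near $M_0$. No nonzero quadratic form vanishes at all of them when $M=M_0$, and this remains true nearby.

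Each map $M\mapsto p(M)$ is a submersion at $M_0$, because its differential is $\dot M\mapsto-A^{-1}\dot Mp$ and $p\neq0$. The analytic function $p\mapsto\chi'(p_i)\,\Delta(\omega(p))$ is not identically zero on $\K^d$. It is therefore nonzero at all the points $p(M)$ for generic $M$ near $M_0$. Choose such an $M$ that also satisfies Lemma~\ref{lem:diagonal}(1).

Suppose that $\sum_jz_ju_j(\varphi(z))=\sigma'(z_i)Q(z)$, with $u_j\in E$ and a quadratic form $Q$. Let $p$ be one of the points $p(M)$. By \eqref{eq:radial}, we have $\varphi(p)=\omega(p)$ and $D\varphi(p)\,p=0$. In particular, $\Delta(\varphi(p))\neq0$, so the $u_j$ are analytic near $\varphi(p)$. Substituting $z=sp$ for $s$ near $1$ and dividing by $s$ gives
\[
\sum_{j=1}^dp_j\,u_j(\varphi(sp))=s\,\sigma'(sp_i)\,Q(p).
\]
At $s=1$, the left side has derivative zero, while the right side has derivative $\chi'(p_i)Q(p)$. Thus $Q$ vanishes at all the points $p(M)$, and so $Q=0$. Lemma~\ref{lem:diagonal}(1) now gives $u_j=0$ for all $j$.
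\end{proof}

\section{Conclusion}

For widths at least two, the generic symmetries of a ResNet with a nonaffine analytic activation can be read off from the activation alone. They come from the affine substitutions that shift $\sigma$ by a constant, subject to the condition that the shifts cancel along each coordinate. For polynomial activations the generic fibers are now known at every width, and the biased scalar quadratic network is the only exception to this description.

We do not know whether Theorem~\ref{thm:unbiased} holds for nonpolynomial activations at width one, where a block has a single weight and alignment carries no information. It would also be useful to describe the exceptional parameters explicitly for activations such as GELU, and to extend the rigidity argument to networks with a linear readout or with layers of different widths.

\end{document}
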